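# Second-Order Optimal Good Arm Identification for Nonparametric Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Good arm identification (GAI) asks a learner to certify, with error probability at most $\delta$, the bandit arms whose means exceed a threshold. For bounded rewards with constant conditional means, Cho, Meier, Gan and Kallus found the leading term of the minimax stopping times, which is proportional to $L=\log(1/\delta)$. They left second-order optimality open. We determine the second-order term with its exact constant. It is proportional to $\log L$, and is the sum of a cost for learning how to bet on each certified arm and a Lai–Robbins cost for setting aside each other arm. One algorithm attains it for every number of good arms at once, without restarts. The matching lower bound holds at almost every mean vector, for all algorithms that are consistent in a Lai–Robbins sense. We also determine both terms instance by instance for arbitrary stationary rewards on $[0,1]$, and we settle the case of tied arms.

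## 1 Introduction

A bandit learner repeatedly chooses one of $K$ arms and observes a reward. It may be judged by the reward it collects, or by how soon it can make a reliable statement about the arms. Good arm identification (Kano et al., 2019) is a task of the second kind. An arm is *good* if its mean exceeds a threshold $\xi$. The learner should certify its $i$-th good arm early, for every $i$, while keeping the probability of any wrong label below $\delta$.

Cho et al. (2025) study GAI when the rewards lie in $[0,1]$ and only their conditional means $\mu_1\ge\dots\ge\mu_K$ are fixed. Let $L=\log(1/\delta)$ and let $d$ be the Bernoulli Kullback–Leibler divergence. Their main result, Theorem 4, gives $(1+o(1))L\sum_{j\le i}1/d(\mu_j,\xi)$ as the minimax expected time to the $i$-th good arm. It assumes distinct means within a range set by a truncation parameter, and its algorithm discards the data after each label. They name second-order minimax optimality as a direction for future work.

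The leading term is what a learner would pay even if it knew which arms to test. It cannot distinguish between sampling rules that waste $o(L)$ pulls. The cost of not knowing the instance appears in the next term, and we show that the optimal expected time is

$$
\sum_{j\le i}\frac{L+\frac12\log L}{d(\mu_j,\xi)}+\sum_{a>i}\frac{\log L}{d(\mu_a,\mu_i)}+o(\log L). \tag{1}
$$

**Contributions.** There are three.

1. In the model of Cho et al., we attain (1) with remainder $O(\log\log L)$, without restarts or truncation. We prove a matching lower bound for consistent algorithms at almost every mean vector (Theorem 4).
2. For arbitrary stationary rewards on $[0,1]$, we find the corresponding instance-optimal expansion (Theorem 5). Here arms must be ranked by the rate at which they produce evidence, which need not follow their means. No algorithm attains both expansions (Corollary 2).
3. When the $i$-th and $(i+1)$-th arms tie, we keep the optimal leading term. The excess can be any prescribed function growing faster than $\log L$, and no consistent algorithm makes it $O(\log L)$.

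**Outline.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 determines the cost of one label. Section 5 gives the algorithm and the main theorems, and Section 6 evaluates the constants in two examples. The proofs are in Appendix B.

## 2 Related Work

Three lines of work bear on our results: pure exploration, sequential testing, and the link between reward and inference.

**Pure Exploration.** Kano et al. (2019) give the first-order lower bound for Bernoulli GAI. Degenne and Koolen (2019) attain first-order optimality in exponential families when several answers are correct. They do so by sticking to one answer, and our treatment of ties follows that idea. Li and Cheung (2025, 2026) bound the time to find one good arm at fixed $\delta$, up to constant and logarithmic factors. Degenne and Serré (2026) study the leading constant for general identification problems.

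The closest work to Theorem 5 is Sandoval et al. (2026). They use optimism about growth rates to reject a global null in first-order optimal expected time. Their test pools evidence across arms, whereas a GAI label concerns one arm. To our knowledge, no earlier work identifies the second-order constant for GAI.

**Anytime-Valid Tests.** Our test uses the universal portfolio of Cover and Ordentlich (1996), which Orabona and Jun (2024) applied to bounded means. First-order optimality for one stream is known (Agrawal and Ramdas, 2025; Waudby-Smith et al., 2025). Shekhar and Ramdas (2023) combine portfolio regret with Wald's identity, as we do in Theorem 2. Deep and Agrawal (2026) prove a central limit theorem for the rejection time. Orabona (2026) finds its leading term uniformly over alternatives, with a lower bound that uses many alternatives sharing one null.

For one stream from an exponential family, the term $\frac12\log L$ is due to Pollak and Siegmund (1975) and Pollak (1978). Our almost-everywhere version adapts an argument of Rissanen (1984). Second-order results for adaptive experiments with finitely many fully specified hypotheses include Keener (1984) and Peng and Cheng (2026).

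**Rewards and Inference.** Our mean index is KL-UCB (Garivier and Cappé, 2011) with a different exploration level. Our growth index applies the empirical confidence set of Cappé et al. (2013) to a different functional. Its analysis uses the duality of Honda and Takemura (2010) and a mixture argument as in Agrawal et al. (2021). Zhang and Ying (2023) also explore optimistically and then commit. The exploration lower bound builds on Lai and Robbins (1985) and Burnetas and Katehakis (1996). The main new step is to show that this cost arises in GAI and *adds* to the cost of testing.

## 3 Problem Formulation

In round $t$ the learner pulls $A_t\in[K]$ and observes $X_t\in[0,1]$. Let $\mathcal F_t$ be generated by the first $t$ rounds and the learner's random seed, so that $A_t$ is $\mathcal F_{t-1}$-measurable. Following Cho et al., let $\mathcal P(\boldsymbol\mu)$ contain all instances with

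$$\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu_{A_t}\quad\text{for all }t.$$

The reward laws may otherwise depend on the past in any way. An instance is *stationary*, written $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$, if each pull of arm $a$ is a fresh draw from $\nu_a$.

Fix $\xi\in(0,1)$. Arm $a$ is good if $\mu_a>\xi$ and bad otherwise. We bound stopping times for mean vectors in $\Theta=((0,1)\setminus\{\xi\})^K$. Let $\mathcal D$ be the set of stationary instances with mean vector in $\Theta$.

**Good Arm Identification.** The learner gives arms irrevocable labels, good or bad. Let $\tau_{\rm stop}$ be the first time all arms are labeled. Let $\tau_{\mathcal G,i}$ be the first time at least $i$ arms are labeled good, or $\tau_{\rm stop}$ if that comes first. Without this convention, one wrong label could make $\tau_{\mathcal G,i}$ infinite. Statements about $\tau_{\mathcal G,i}$ always concern instances with at least $i$ good arms. We write $N_t(a)$ for the number of pulls of $a$ by time $t$.

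**Definition 1 ($\delta$-Correctness).** An algorithm is a family of sampling and labeling rules indexed by $\delta\in(0,0.1]$. It is *$\delta$-correct* if, for every $\delta$, every $\boldsymbol\mu\in[0,1]^K$ and every $P\in\mathcal P(\boldsymbol\mu)$, the probability of ever giving a wrong label is at most $\delta$.

Our lower bounds use correctness only on stationary instances. Asymptotic notation refers to $\delta\to0$ with $K$, $\xi$ and $\boldsymbol\mu$ (or $\boldsymbol\nu$) fixed.

## 4 Anytime-Valid Tests and the Cost of a Label

We first define the rate at which an arm produces evidence, and say what "almost every instance" means in a nonparametric model. We then present our test and bound the cost of a label from both sides.

### 4.1 Growth Rates and Optimal Bets

**Definition 2 (Growth Rates).** For $\lambda\in\Lambda=[-1/(1-\xi),1/\xi]$, let $f_\lambda(x)=\log(1+\lambda(x-\xi))$. For a law $\nu$ on $[0,1]$, put

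$$I(\nu)=\max_{\lambda\in\Lambda}\mathbb E_\nu f_\lambda,\qquad \Gamma(\nu)=\max_{0\le\lambda\le1/\xi}\mathbb E_\nu f_\lambda .$$

Suppose $\nu$ has mean $\mu\ne\xi$. The function $\lambda\mapsto\mathbb E_\nu f_\lambda$ is strictly concave where finite and has slope $\mu-\xi$ at zero. It therefore has a unique maximizer $\lambda(\nu)$, with the sign of $\mu-\xi$, and $I(\nu)>0$. Thus $\Gamma=I$ for good arms and $\Gamma=0$ for bad arms. Define

$$\kappa(\nu)=\begin{cases}1/2&\text{if $\lambda(\nu)$ is interior to $\Lambda$,}\\ 0&\text{if $\lambda(\nu)$ is an endpoint of $\Lambda$.}\end{cases}$$

For $\nu=\mathrm{Ber}(\mu)$ with $\mu\in(0,1)$, we have $\lambda(\nu)=\frac{\mu-\xi}{\xi(1-\xi)}$, $I(\nu)=d(\mu,\xi)$ and $\kappa(\nu)=1/2$. We abbreviate $I(\nu_a),\Gamma(\nu_a),\kappa(\nu_a),\lambda(\nu_a)$ to $I_a,\Gamma_a,\kappa_a,\lambda_a$.

### 4.2 Betting Families

By Lemma 1 in Appendix B, each arm of an instance in $\mathcal D$ can be written as

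$$\nu_a(dx)=\bigl(1+\lambda_a(x-\xi)\bigr)\rho_a(dx), \tag{2}$$

where $\rho_a$ is a law with mean $\xi$. It follows that $\mathrm{KL}(\nu_a,\rho_a)=I_a$ and $\mu_a=\xi+\lambda_a\mathrm{Var}(\rho_a)$.

Conversely, take a nondegenerate law $\rho_a$ with mean $\xi$ and a nonzero interior $\lambda_a$. Then (2) defines a law whose optimal bet is $\lambda_a$, because the derivative of $\mathbb E_{\nu_a}f_\lambda$ at $\lambda_a$ is $\mathbb E_{\rho_a}[X-\xi]=0$.

**Definition 3 (Almost Every Instance).** The *betting family* of $\boldsymbol\nu\in\mathcal D$ is obtained by letting $\lambda_a$ range over the nonzero interior points of $\Lambda$, for each arm with $\kappa_a=1/2$. The laws $\rho_a$ and all other arms stay fixed. A property holds for *almost every* instance if it holds Lebesgue almost everywhere in every betting family. A family consisting of one point allows no exception.

The betting families partition $\mathcal D$. The Bernoulli instances form a single family, where the definition means almost every $\boldsymbol\mu\in\Theta$.

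For almost-everywhere statements we fix an arbitrary sequence $(\delta_k)$ with $\log\log(1/\delta_k)\ge k$. Every sequence tending to zero has such a subsequence. These statements therefore also hold in measure, within each family, as $\delta\to0$ without restriction.

### 4.3 Second-Order Optimal Sequential Testing

Let $X_{a,1},X_{a,2},\dots$ be the rewards of arm $a$. For a function $z\ge0$, let

$$V_{a,n}[z]=\int_0^1\prod_{k=1}^n\bigl(1-v+v\,z(X_{a,k})\bigr)\frac{dv}{\pi\sqrt{v(1-v)}} .$$

**Definition 4 (Labeling Test).** Let $z_{\rm good}(x)=x/\xi$ and $z_{\rm bad}(x)=(1-x)/(1-\xi)$. For $\bullet\in\{\rm good,bad\}$, put

$$E^\bullet_{a,n}=\tfrac12V_{a,n}[z_\bullet]+\tfrac12\prod_{k=1}^nz_\bullet(X_{a,k}).$$

After the $n$-th pull of $a$, label it good if $E^{\rm good}_{a,n}>K/\delta$. Otherwise, label it bad if $E^{\rm bad}_{a,n}>K/\delta$.

The first summand mixes over all bets of one sign. The second puts extra weight on the endpoint bet.

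**Theorem 1 (Lower Bound on the Cost of a Label).** Consider a $\delta$-correct algorithm and, for each $\delta$, a stopping time $\tau$. For $\boldsymbol\nu\in\mathcal D$, let $q_a$ be the probability that arm $a$ has received its correct label by time $\tau$. Whenever $\tau$ is almost surely finite under $\boldsymbol\nu$,

$$I_a\,\mathbb E_{\boldsymbol\nu}N_\tau(a)\ge q_aL-\log3. \tag{3}$$

Under the same condition, for almost every $\boldsymbol\nu$ and along $(\delta_k)$,

$$I_a\,\mathbb E_{\boldsymbol\nu}N_\tau(a)\ge q_a(L+\kappa_a\log L)-o(\log L). \tag{4}$$

**Theorem 2 (Cost of a Label under Our Test).** Use Definition 4 with any sampling rule that pulls only unlabeled arms. Let $N(a)$ be the total number of pulls of $a$. For every $\boldsymbol\mu\in\Theta$ and every $\boldsymbol\nu\in\mathcal D$,

$$\sup_{P\in\mathcal P(\boldsymbol\mu)}\mathbb E_PN(a)\le\frac{L+\frac12\log L}{d(\mu_a,\xi)}+O(1),\qquad \mathbb E_{\boldsymbol\nu}N(a)\le\frac{L+\kappa_a\log L}{I_a}+O(1).$$

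These two theorems settle $\tau_{\rm stop}$. For $\tau_{\mathcal G,i}$, the learner must also find out which arms are cheapest to label.

## 5 Sampling Rules for Second-Order Optimality

We now pair the test with an optimistic index and a commitment rule.

### 5.1 Optimistic Indices

**Definition 5 (Mean and Growth Indices).** Let $\hat\mu_{a,n}$ and $\hat\nu_{a,n}$ be the empirical mean and law of the first $n$ rewards of arm $a$. Put $\beta_n=\log(2L\log L)+\frac12\log(n+1)$. Define

$$
\begin{aligned}
\text{mean index:}\quad&U_a(n)=\max\{q\in[\hat\mu_{a,n},1]:\ n\,d(\hat\mu_{a,n},q)\le\beta_n\},\\
\text{growth index:}\quad&U_a(n)=\max\{\Gamma(\rho):\ n\,\mathrm{KL}(\hat\nu_{a,n},\rho)\le\beta_n\},
\end{aligned}
$$

where $\rho$ ranges over all laws on $[0,1]$. In both cases $U_a(0)=\infty$.

The difficulty of ruling out that an arm has growth rate $c$ or more is measured by

$$J(\nu,c)=\inf\{\mathrm{KL}(\nu,\rho):\ \Gamma(\rho)\ge c\}.$$

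### 5.2 A Second-Order Optimal Approach for GAI

> **Algorithm 1 (Optimism with Commitment).**
> **Input:** error level $\delta$, an index from Definition 5, and an integer $M\ge1$.
> While some arm is unlabeled:
> 1. If an unlabeled arm has been pulled at least $M$ times, pull it.
> 2. Otherwise pull the unlabeled arm with the largest $U_a(N_{t-1}(a))$, breaking ties by arm number.
> 3. Apply the test of Definition 4 to the arm just pulled.

We assume throughout that $M/\log L\to\infty$. A default choice is $M=\lceil\log^2L\rceil$. Step 1 prevents the algorithm from dividing its effort between tied arms. A user who wants only $m$ good arms can stop at $\tau_{\mathcal G,m}$.

### 5.3 Theoretical Guarantees

**Theorem 3 (Error Control).** Algorithm 1 is $\delta$-correct with either index and any $M$.

For $\boldsymbol\nu\in\mathcal D$, number the arms so that $\Gamma_1\ge\dots\ge\Gamma_K$, and set $\Gamma_{K+1}=0$. Define

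$$T_i=\sum_{j\le i}\frac1{I_j},\qquad B_i=\sum_{j\le i}\frac{\kappa_j}{I_j},\qquad C_i=\sum_{a>i}\frac1{J(\nu_a,\Gamma_i)} .$$

Let $T_{\rm stop}$ and $B_{\rm stop}$ be the first two sums taken over all $K$ arms. By Lemma 2, $C_i=\infty$ exactly when $\Gamma_i=\Gamma_{i+1}$.

For $\boldsymbol\mu\in\Theta$, we give these constants their values at the Bernoulli instance. With $\mu_1\ge\dots\ge\mu_K$ and $\mu_{K+1}=0$, Lemma 2 gives

$$T_i=\sum_{j\le i}\frac1{d(\mu_j,\xi)},\qquad B_i=\frac{T_i}2,\qquad C_i=\sum_{a>i}\frac1{d(\mu_a,\mu_i)} .$$

We write $\overline{\mathbb E}_{\boldsymbol\mu}\tau=\sup_{P\in\mathcal P(\boldsymbol\mu)}\mathbb E_P\tau$.

**Definition 6 (Consistency).** Fix $i$. An algorithm is *minimax-consistent* if $\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,i}\le T_iL+o(L^\alpha)$ for all $\boldsymbol\mu\in\Theta$ and $\alpha>0$. It is *instance-consistent* if $\mathbb E_{\boldsymbol\nu}\tau_{\mathcal G,i}\le T_iL+o(L^\alpha)$ for all $\boldsymbol\nu\in\mathcal D$ and $\alpha>0$.

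**Theorem 4 (Second-Order Minimax Optimality).**

(a) Every $\delta$-correct algorithm satisfies $\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,i}\ge T_iL-O(1)$ and $\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\rm stop}\ge T_{\rm stop}L-O(1)$ for every $\boldsymbol\mu\in\Theta$. For almost every $\boldsymbol\mu$, along $(\delta_k)$,

$$\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\rm stop}\ge T_{\rm stop}\bigl(L+\tfrac12\log L\bigr)-o(\log L).$$

(b) If the algorithm is also minimax-consistent, then

$$\liminf\frac{\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,i}-T_iL}{\log L}\ge\begin{cases}C_i&\text{for every }\boldsymbol\mu,\text{ as }\delta\to0,\\ \frac12T_i+C_i&\text{for almost every }\boldsymbol\mu,\text{ along }(\delta_k).\end{cases}$$

(c) Algorithm 1 with the mean index satisfies, for every $\boldsymbol\mu\in\Theta$ and all $i$ simultaneously,

$$
\begin{aligned}
\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\rm stop}&\le T_{\rm stop}\bigl(L+\tfrac12\log L\bigr)+O(1),\\
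\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,i}&\le T_iL+\bigl(\tfrac12T_i+C_i\bigr)\log L+O(\log\log L)&&\text{if }\mu_i>\mu_{i+1},\\
\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,i}&\le T_iL+O(M)&&\text{if }\mu_i=\mu_{i+1}.
\end{aligned}
$$

The next theorem replaces the worst case by the actual reward laws.

**Theorem 5 (Second-Order Instance Optimality).**

(a) Every $\delta$-correct algorithm satisfies $\mathbb E_{\boldsymbol\nu}\tau_{\mathcal G,i}\ge T_iL-O(1)$ and $\mathbb E_{\boldsymbol\nu}\tau_{\rm stop}\ge T_{\rm stop}L-O(1)$ for every $\boldsymbol\nu\in\mathcal D$. For almost every $\boldsymbol\nu$, along $(\delta_k)$,

$$\mathbb E_{\boldsymbol\nu}\tau_{\rm stop}\ge T_{\rm stop}L+B_{\rm stop}\log L-o(\log L).$$

(b) If the algorithm is also instance-consistent, then

$$\liminf\frac{\mathbb E_{\boldsymbol\nu}\tau_{\mathcal G,i}-T_iL}{\log L}\ge\begin{cases}C_i&\text{for every }\boldsymbol\nu,\text{ as }\delta\to0,\\ B_i+C_i&\text{for almost every }\boldsymbol\nu,\text{ along }(\delta_k).\end{cases}$$

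(c) Algorithm 1 with the growth index satisfies, for every $\boldsymbol\nu\in\mathcal D$ and all $i$ simultaneously,

$$
\begin{aligned}
\mathbb E_{\boldsymbol\nu}\tau_{\rm stop}&\le T_{\rm stop}L+B_{\rm stop}\log L+O(1),\\
\mathbb E_{\boldsymbol\nu}\tau_{\mathcal G,i}&\le T_iL+(B_i+C_i)\log L+o(\log L)&&\text{if }\Gamma_i>\Gamma_{i+1},\\
\mathbb E_{\boldsymbol\nu}\tau_{\mathcal G,i}&\le T_iL+O(M)&&\text{if }\Gamma_i=\Gamma_{i+1}.
\end{aligned}
$$

With the default $M$, each version of Algorithm 1 is consistent in its own sense. It therefore belongs to the class covered by the corresponding lower bound.

Neither qualification in the lower bounds can be dropped. An algorithm that labels the arms in a fixed order avoids $C_i$ whenever that order happens to be right. Adding an atom to the mixing measure removes $\kappa_a$ whenever $\lambda_a$ is that atom, by the proof of Theorem 2.

**Is reward maximization necessary for GAI?** In the minimax problem, second-order optimality determines how often each remaining arm is pulled.

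**Corollary 1 (Forced Allocation).** Suppose a $\delta$-correct, minimax-consistent algorithm satisfies $\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,i}\le T_iL+(\frac12T_i+C_i+o(1))\log L$ whenever $\mu_i>\mu_{i+1}$. Then on almost every Bernoulli instance, along $(\delta_k)$,

$$\mathbb EN_{\tau_{\mathcal G,i}}(a)=(1+o(1))\frac{\log L}{d(\mu_a,\mu_i)}\qquad\text{for all }a>i.$$

For $i=1$, this is the allocation of a policy that attains the Lai–Robbins regret constant over a horizon of order $L$. The next corollary shows that the two indices cannot be merged.

**Corollary 2 (The Two Optima Are Incompatible).** Let $\boldsymbol\mu\in\Theta$ satisfy $\mu_1>\mu_2>\xi$ and $\log(\mu_2/\xi)\ge d(\mu_1,\xi)$. Every $\delta$-correct algorithm that is instance-consistent for $i=1$ has

$$\bigl(\overline{\mathbb E}_{\boldsymbol\mu}\tau_{\mathcal G,1}-T_1L\bigr)/\log L\to\infty .$$

## 6 Numerical Examples

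The values below come from evaluating the formulas, not from simulation. We take $\xi=0.5$.

**Close means.** Cho et al. simulate the means $(0.6,0.55,0.45,0.4)$. Here $T_1\approx49.7$, $B_1\approx24.8$ and $C_1\approx228.5$. The second-order coefficient is about five times the first-order one, and most of it comes from separating the two best arms. These means also satisfy the hypothesis of Corollary 2.

**Unequal variances.** Take one $\mathrm{Ber}(0.6)$ arm and one arm that always pays $0.55$. The constant arm has the larger growth rate, $\log1.1$, and its optimal bet is an endpoint. Theorem 5 gives about $10.5L+33\log L$ for the first good arm. Certifying the arm with the higher mean costs about $49.7L$.

## 7 Conclusions and Future Directions

We have determined the $\log L$ term of the optimal GAI stopping times, both in the worst case over rewards with given conditional means and for stationary instances. The bounds are asymptotic and are not uniform near ties or near the threshold. Uniform bounds in those regimes and the exact third-order term remain open.

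# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $\ell_{p,q}(x)$ | $x\log\frac pq+(1-x)\log\frac{1-p}{1-q}$ |
| $d(p,q)$ | Bernoulli divergence, equal to $\ell_{p,q}(p)$ |
| $\Delta_x$ | point mass at $x$ |
| $R$ | $\max\{1/\xi,1/(1-\xi)\}$, so that $f_\lambda\le\log R$ for all $\lambda\in\Lambda$ |
| $I,\Gamma,\kappa$ | growth rates and betting penalty (Section 4.1) |
| $\rho_a$ | the law with mean $\xi$ in (2) |
| $U_a,\beta_n,J$ | index, exploration level and exploration divergence (Section 5.1) |
| $T_i,B_i,C_i$ | first-order, betting and exploration constants (Section 5.3) |

## B Proofs

### B.1 Preliminary Lemmas

We use four standard facts.

- **(F1)** A nonnegative supermartingale started at $1$ ever exceeds $x>0$ with probability at most $1/x$ (Ville, 1939).
- **(F2)** For every $z\ge0$, every reward sequence and every $v\in[0,1]$, we have $\prod_{k\le n}(1-v+vz(X_{a,k}))\le2\sqrt{n+1}\,V_{a,n}[z]$ (Cover and Ordentlich, 1996).
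- **(F3)** The empirical distribution function of $n$ i.i.d. draws is more than $\eta$ from the true one in supremum norm with probability at most $2e^{-2n\eta^2}$ (Massart, 1990).
- **(F4)** The laws on $[0,1]$ form a weakly compact set, on which $\mathrm{KL}$ is jointly lower semicontinuous.

**Reward streams.** Let $t_k$ be the time of the $k$-th pull of arm $a$, with $t_0=0$. If $t_k=\infty$, define $X_{a,k}$ to be the $k$-th term of an independent auxiliary i.i.d. sequence. This sequence has law $\nu_a$ in a stationary instance and $\mathrm{Ber}(\mu_a)$ otherwise. Let $\mathcal H_{a,k}$ be generated by $\mathcal F_{t_k}$ and the first $k$ auxiliary terms.

For $F\in\mathcal F_{t_{k-1}}$ we have $F\cap\{t_k=t\}\in\mathcal F_{t-1}$. Summing over $t$, and using independence on $\{t_k=\infty\}$, gives $\mathbb E[X_{a,k}\mid\mathcal H_{a,k-1}]=\mu_a$. In a stationary instance, the same argument shows that the conditional law is $\nu_a$. All tests and indices are now defined for every $n$.

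The first lemma is a form of the duality of Honda and Takemura (2010).

**Lemma 1 (Duality).** Let $z:[0,1]\to[0,\infty)$ be continuous with $z(x_0)=0$, and let $\nu$ be a law on $[0,1]$. Then $\mathbb E_\nu\log(1-v+vz)$ has a maximizer $v^*\in[0,1]$. With $w=1-v^*+v^*z$, we have $\mathbb E_\nu[1/w]\le1$. There is a law $\rho$ with $\nu=w\rho$ and $\mathbb E_\rho z\le1$, with equality if $v^*>0$. In particular, $\mathrm{KL}(\nu,\rho)$ equals the maximum.

*Proof.* The objective is upper semicontinuous by Fatou's lemma, so $v^*$ exists. The maximum is at least $0$, so $w>0$ almost surely under $\nu$.

Fix $v\in[0,1]$ and put $Q=(1-v+vz)/w$. Optimality gives $\mathbb E_\nu[s^{-1}\log(1+s(Q-1))]\le0$ for $0<s\le1/2$. The integrand is at least $-2\log2$ and increases to $Q-1$ as $s\downarrow0$. Hence $\mathbb E_\nu Q\le1$.

Taking $v=0$ and $v=1$ shows that $e_0=\mathbb E_\nu[1/w]$ and $e_1=\mathbb E_\nu[z/w]$ are at most $1$. Since $(1-v^*)e_0+v^*e_1=1$, we have $e_0=1$ if $v^*<1$, and $e_1=1$ if $v^*>0$. Put $\rho=w^{-1}\nu+(1-e_0)\Delta_{x_0}$. Then $\mathbb E_\rho z=e_1$, and $w\rho=\nu$ because $(1-e_0)w(x_0)=0$. ∎

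The factors $1-v+vz_{\rm good}$ and $1-v+vz_{\rm bad}$ equal $e^{f_\lambda}$ with $\lambda=v/\xi$ and $\lambda=-v/(1-\xi)$, respectively. Applying Lemma 1 with the function that matches the arm's true label gives (2).

**Lemma 2 (Properties of $J$).** Let $0<c<\log(1/\xi)$.

(a) $\Gamma$ is weakly continuous. The infimum defining $J(\nu,c)$ is attained, and $J(\cdot,c)$ is weakly lower semicontinuous.

(b) Let $\nu\ne\Delta_1$. Then $J(\nu,c)$ is finite, and it is zero exactly when $\Gamma(\nu)\ge c$. For every $\varepsilon>0$, some law $\nu'$ with mean in $(\xi,1)$ has $\Gamma(\nu')>c$ and $\mathrm{KL}(\nu,\nu')\le J(\nu,c)+\varepsilon$.

(c) If $0<p\le q<1$ and $q>\xi$, then $J(\mathrm{Ber}(p),d(q,\xi))=d(p,q)$. In this case the law $\nu'$ in (b) can be taken Bernoulli.

*Proof.* (a) For $\eta\in(0,1)$, restrict the maximum defining $\Gamma$ to $\lambda\le(1-\eta)/\xi$. The restricted maximum is weakly continuous, since these $f_\lambda$ are uniformly bounded and uniformly Lipschitz. It is within $-\log(1-\eta)$ of $\Gamma$, because $f_{(1-\eta)\lambda}\ge f_\lambda+\log(1-\eta)$. So $\Gamma$ is a uniform limit of continuous functions.

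The set $\{\Gamma\ge c\}$ is therefore compact, and it contains $\Delta_1$. Attainment follows from (F4). If $\nu^{(n)}\to\nu$, any subsequence of the corresponding minimizers has a further subsequence converging in this set. Applying (F4) along it gives lower semicontinuity.

(b) Replacing a law $\rho$ by $(1-s)\rho+s\Delta_1$ increases $\mathrm{KL}(\nu,\rho)$ by at most $-\log(1-s)$. Taking $\rho=\nu$ and $s$ close to $1$ proves finiteness, since $\Gamma(\Delta_1)=\log(1/\xi)$. The statement about zero follows from attainment.

A minimizer $\rho$ differs from $\Delta_1$, since its divergence is finite. Its optimal bet $\lambda$ is positive, so $f_\lambda(1)>\mathbb E_\rho f_\lambda$. Thus $\nu'=(1-s)\rho+s\Delta_1$ works for small $s>0$.

(c) Suppose $\Gamma(\rho)\ge d(q,\xi)$, and put $q'=\rho((0,1])$. Since $f_\lambda$ is nondecreasing for $\lambda\ge0$, we have $\Gamma(\mathrm{Ber}(q'))\ge\Gamma(\rho)$. This forces $q'\ge q$. Data processing gives $\mathrm{KL}(\mathrm{Ber}(p),\rho)\ge d(p,q')\ge d(p,q)$. Equality holds at $\mathrm{Ber}(q)$, and we may take $\nu'=\mathrm{Ber}(q+s)$ with $s$ small. ∎

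The lemma applies with $c=\Gamma_j$ for any good arm $j$, since Jensen's inequality gives $\Gamma_j\le\log(\mu_j/\xi)$. Part (a) and (F4) also show that the maximum in the growth index exists.

**Lemma 3 (Crossing Times).** Let $(Y_k)$ be adapted to $(\mathcal H_k)$, with

$$Y_k\le b,\qquad\mathbb E[Y_k\mid\mathcal H_{k-1}]=\gamma>0,\qquad\mathbb E[e^{-Y_k/2}\mid\mathcal H_{k-1}]\le\theta<1 .$$

Put $W_n=\sum_{k\le n}Y_k$. For $h\ge2$ and $\kappa\in\{0,\frac12\}$, let $\sigma=\inf\{n\ge1:W_n>h+\kappa\log(n+1)\}$. There are $c_0,c_1>0$, depending only on $b,\gamma,\theta$, such that:

(a) $\mathbb P(\sigma>n)\le e^{-c_0n}$ for $n\ge c_1h$;

(b) $\gamma\,\mathbb E\sigma\le h+\kappa\log h+c_1$;

(c) $\gamma\,\mathbb E[(\sigma-m)^+\mathbf 1_F]\le h\,\mathbb P(F)+c_1(m+\log h)$ for all $m\ge1$ and $F\in\mathcal H_m$.

*Proof.* Markov's inequality for $e^{-W_n/2}$ gives $\mathbb P(\sigma>n)\le e^{h/2}(n+1)^{1/4}\theta^n$. This proves (a). It also gives $\mathbb E\sigma=O(h)$, so $\mathbb E\log\sigma\le\log h+O(1)$.

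We have $\mathbb E[|Y_k|\mid\mathcal H_{k-1}]\le2b$, so Wald's identity applies. By minimality of $\sigma$, we have $W_\sigma\le h+\kappa\log\sigma+b$. Taking expectations proves (b).

For (c), put $F'=F\cap\{\sigma>m\}\in\mathcal H_m$. Then

$$\gamma\,\mathbb E[(\sigma-m)\mathbf 1_{F'}]=\mathbb E[(W_\sigma-W_m)\mathbf 1_{F'}]\le h\,\mathbb P(F)+\kappa\,\mathbb E\log\sigma+b+2bm.\qquad∎$$

We apply Lemma 3 to two kinds of increments.

- **Linear increments.** Let $Y_k=\ell_{\mu_a,q}(X_{a,k})$ with $q\in(0,1)\setminus\{\mu_a\}$. Then $\gamma=d(\mu_a,q)$. By convexity in $X_{a,k}$, we may take $\theta=\sqrt{\mu_aq}+\sqrt{(1-\mu_a)(1-q)}<1$. The constants are uniform over $\mathcal P(\boldsymbol\mu)$.
- **Optimal-bet increments.** In a stationary instance, let $Y_k=f_{\lambda_a}(X_{a,k})$. Then $\gamma=I_a$ and $b=\log R$. Lemma 1 gives $\mathbb Ee^{-Y_k}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{-Y_k/2}\le1$. Equality would force $Y_k=0$ almost surely, contradicting $I_a>0$.

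The last lemma is a variant of the usual change of measure (Lai and Robbins, 1985; Kaufmann et al., 2016).

**Lemma 4 (Change of Measure).** Let $\mathbb P$ and $\mathbb P'$ be stationary instances that differ only in arm $a$, with $\mathrm{KL}(\nu_a,\nu_a')<\infty$. Let $\tau$ be a stopping time that is finite $\mathbb P$-almost surely. Put $N=N_\tau(a)$ and $Z_n=\sum_{k\le n}\log\frac{d\nu_a}{d\nu'_a}(X_{a,k})$. Let $F,F_1,F_2\in\mathcal F_\tau$ be subsets of $\{\tau<\infty\}$, with $F_1,F_2$ disjoint. Then, for all $m$ and all $x\ge0$,

$$\mathbb P(F,\,N\le m)\le e^x\,\mathbb P'(F)+\mathbb P\Bigl(\max_{n\le m}Z_n>x\Bigr), \tag{5}$$

$$\mathrm{KL}(\nu_a,\nu'_a)\,\mathbb EN\ge\sum_{r=1}^2\mathbb P(F_r)\log\frac1{\mathbb P'(F_r)}-\log3. \tag{6}$$

*Proof.* On $\{\tau<\infty\}$, the likelihood ratio of the stopped history is $e^{Z_N}$. Hence $\mathbb E[e^{-Z_N}\mathbf 1_F]\le\mathbb P'(F)$. Splitting on whether $Z_N\le x$ gives (5).

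For (6), assume $\mathbb EN<\infty$. By Wald's identity, the left side is $\mathbb EZ_N$. Jensen's inequality gives $\mathbb E[Z_N\mathbf 1_F]\ge\mathbb P(F)\log(\mathbb P(F)/\mathbb P'(F))$. Sum this over $F_1$, $F_2$ and the rest of $\{\tau<\infty\}$. The entropy of three outcomes is at most $\log3$, and the third event has $\mathbb P'$-probability at most $1$. ∎

### B.2 Proof of Theorem 1

**Outline.** As $\lambda_a$ varies, all the alternatives share the null $\rho_a$, and hence share one error budget $\delta$. The data locate $\lambda_a$ to within about $L^{-1/2}$. Most alternatives can therefore use only about that fraction of the budget.

**Step 1: The null instance.** Let $\mathbb P^0$ be the instance with $\nu_a$ replaced by $\rho_a$. Let $F$ be the event that $\tau<\infty$ and that, by time $\tau$, arm $a$ has the label that is correct under $\boldsymbol\nu$. We claim that $\mathbb P^0(F)\le\delta$.

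If $a$ is good, this is $\delta$-correctness, since $\rho_a$ has mean $\xi$. If $a$ is bad, apply $\delta$-correctness to $(1-s)\rho_a+s\Delta_1$, whose mean exceeds $\xi$. A coupling gives $\mathbb P^0(F,\tau\le t)\le\delta+st$. Let $s\to0$ and then $t\to\infty$.

Now (6), with $F_1=F$ and $F_2=\emptyset$, gives (3). This also proves (4) when $\kappa_a=0$.

**Step 2: Sharing the error budget.** Fix a betting family with $\kappa_a=1/2$, and treat the two signs of $\lambda_a$ separately. Then neither $F$ nor $\mathbb P^0$ depends on $\lambda_a$. Put

$$m=\Bigl\lfloor\frac L{2\log R}\Bigr\rfloor,\qquad r=\frac{\log L}{\sqrt L},\qquad F_1=F\cap\{N_\tau(a)>m,\ |\hat\mu_{a,m}-\mu_a|\le r\}.$$

Since $\mu_a=\xi+\lambda_a\mathrm{Var}(\rho_a)$, Fubini's theorem gives

$$\int\mathbb P^0(F_1)\,d\lambda_a\le\frac{2r\delta}{\mathrm{Var}(\rho_a)} .$$

The integrand is jointly measurable in all coordinates of the family, because finite histories have likelihoods that are polynomial in these coordinates. The other coordinates range over a bounded set. By Markov's inequality, the instances at which

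$$\mathbb P^0(F_1)\le\delta r\log^2L=\delta L^{-1/2}\log^3L \tag{7}$$

fails have measure $O(1/\log^2L)$. Along $(\delta_k)$, this is $O(1/k^2)$. By the Borel–Cantelli lemma, almost every instance satisfies (7) for all large $k$.

**Step 3: The refined bound.** Fix such an instance. Since $Z_n\le n\log R$, inequality (5) gives $\mathbb P(F,N_\tau(a)\le m)\le R^m\delta\le\sqrt\delta$. Hoeffding's inequality gives $\mathbb P(|\hat\mu_{a,m}-\mu_a|>r)\le2e^{-2mr^2}\to0$. So $\mathbb P(F_1)\ge q_a-o(1)$.

Apply (6) to $F_1$ and $F_2=F\setminus F_1$, using (7) and $\mathbb P^0(F_2)\le\delta$:

$$I_a\,\mathbb EN_\tau(a)\ge q_aL+\mathbb P(F_1)\bigl(\tfrac12\log L-3\log\log L\bigr)-\log3 .$$

This is (4). ∎

### B.3 Proof of Theorem 2

Let $E_{a,n}$ be the process for the correct label of $a$, and put $h=\log(4K/\delta)$. By (F2), every $\lambda\in\Lambda$ with the sign of $\mu_a-\xi$ satisfies

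$$\log E_{a,n}\ge\sum_{k\le n}f_\lambda(X_{a,k})-\tfrac12\log(n+1)-\log4 .$$

If $\lambda$ is an endpoint, the second summand in Definition 4 gives this bound without the term $\frac12\log(n+1)$.

*Stationary case.* Let $\sigma_a$ be the crossing time of Lemma 3 for the increments $f_{\lambda_a}(X_{a,k})$, with $\kappa=\kappa_a$. Their drift is $\gamma_a=I_a$.

*Minimax case.* Take $\lambda=\frac{\mu_a-\xi}{\xi(1-\xi)}$. The concave function $f_\lambda$ agrees with the linear function $\ell_{\mu_a,\xi}$ at $0$ and $1$, so $f_\lambda\ge\ell_{\mu_a,\xi}$ on $[0,1]$. Let $\sigma_a$ be the crossing time for the increments $\ell_{\mu_a,\xi}(X_{a,k})$, with $\kappa=1/2$. Their drift is $\gamma_a=d(\mu_a,\xi)$.

In both cases $E_{a,\sigma_a}>K/\delta$, so

$$N(a)\le\sigma_a. \tag{8}$$

Lemma 3(b) completes the proof. ∎

### B.4 Proof of Theorem 3

If $\mu_a\le\xi$, then $z_{\rm good}(X_{a,k})$ has conditional mean at most $1$. So $E^{\rm good}_{a,n}$ is a mixture of nonnegative supermartingales started at $1$. If $\mu_a>\xi$, the same holds for $E^{\rm bad}_{a,n}$. By (F1), each arm is mislabeled with probability at most $\delta/K$. A union bound finishes the proof. ∎

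### B.5 Proof of the Lower Bounds in Theorems 4 and 5

We prove parts (a) and (b) of Theorem 5. When $\boldsymbol\nu$ is Bernoulli, Lemma 2(c) lets us take every alternative instance below to be Bernoulli. The argument then needs consistency only on Bernoulli instances, which minimax-consistency implies. Since $\mathcal P(\boldsymbol\mu)$ contains the Bernoulli instance, parts (a) and (b) of Theorem 4 follow as well.

We may assume that the expected stopping times are finite. The bounds for $\tau_{\rm stop}$ follow by summing Theorem 1 over the arms, with $q_a\ge1-\delta$.

Now let $\tau=\tau_{\mathcal G,i}$ and $N_a=N_\tau(a)$. Let $S$ be the set of arms labeled good by time $\tau$. If simultaneous labels make it larger than $i$, keep only $i$ of its arms by a fixed rule. Put $p_a=\mathbb P(a\in S)$. For good arms, $q_a\ge p_a$. Events involving $S$ are understood to include $\{\tau<\infty\}$.

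**Step 1: The first-order bound.** If no label is wrong, $S$ consists of $i$ good arms. Hence $\sum_{a\text{ good}}p_a\ge i(1-\delta)$. Put $c=(\Gamma_i+\Gamma_{i+1})/2>0$. We have $I_j\ge c$ for $j\le i$, and $I_a\le c$ for good arms $a>i$. Therefore

$$
\begin{aligned}
\sum_{a\text{ good}}\frac{p_a}{I_a}&\ge\sum_{j\le i}p_j\Bigl(\frac1{I_j}-\frac1c\Bigr)+\frac{i(1-\delta)}c\\
&=T_i+\sum_{j\le i}(1-p_j)\Bigl(\frac1c-\frac1{I_j}\Bigr)-\frac{i\delta}c .
\end{aligned}\tag{9}
$$

Every term in the last sum is nonnegative. Together with (3), this gives $\mathbb E\tau\ge T_iL-O(1)$ and completes part (a).

**Step 2: A consistent algorithm rarely misses a cheap arm.** Assume consistency from now on. If $\Gamma_j>\Gamma_{i+1}$, then $j\le i$ and $I_j>c$. So (3), (9) and consistency give

$$1-p_j=o(L^{\alpha-1})\quad\text{for all }\alpha>0,\text{ whenever }\Gamma_j>\Gamma_{i+1}. \tag{10}$$

This holds at every instance with at least $i$ good arms.

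**Step 3: An arm cannot be set aside early.** Let arm $a$ satisfy $\Gamma_a\le\Gamma_{i+1}$. Fix $b>0$ with $bJ(\nu_a,\Gamma_i)<1$, and put $m=\lceil b\log L\rceil$. By Lemma 2, there are a law $\nu'_a$ with mean in $(\xi,1)$ and a number $\theta$ such that

$$\Gamma(\nu'_a)>\Gamma_i,\qquad b\,\mathrm{KL}(\nu_a,\nu'_a)<\theta<1 .$$

Let $\mathbb P'$ be the instance with $\nu_a$ replaced by $\nu'_a$. It has at least $i$ good arms. At most $i$ of its arms have growth rate above $\Gamma_i$, and $a$ is one of them. So (10) applies to $a$ under $\mathbb P'$, and $L^\theta\,\mathbb P'(a\notin S)\to0$.

By the strong law of large numbers, $\max_{n\le m}Z_n/m\to\mathrm{KL}(\nu_a,\nu'_a)$ in $\mathbb P$-probability. Inequality (5) with $x=\theta\log L$ now gives

$$\mathbb P(a\notin S,\ N_a>m)\ge1-p_a-o(1). \tag{11}$$

**Step 4: Exploration adds to testing.** If $a$ is bad, (11) gives $\mathbb EN_a\ge(1-p_a)m-o(\log L)$.

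If $a$ is good, we must also retain the term $p_aL/I_a$ used in (9). We change measure a second time, now to the null $\mathbb P^0$ in which arm $a$ has law $\rho_a$. Let $Z^0_n$ be the corresponding log-likelihood ratio. For $\varepsilon\in(0,1)$, take

$$F_1=\{a\in S\},\qquad F_2=\{a\notin S,\ N_a>m,\ Z^0_m\ge(1-\varepsilon)mI_a\}.$$

Correctness gives $\mathbb P^0(F_1)\le\delta$. Markov's inequality for $e^{Z^0_m}$ gives $\mathbb P^0(F_2)\le e^{-(1-\varepsilon)mI_a}$. By (11) and the law of large numbers, $\mathbb P(F_2)\ge1-p_a-o(1)$.

Apply (6) and let $\varepsilon\downarrow0$. For good and bad arms alike, we obtain

$$\mathbb EN_a\ge\mathbf 1\{a\text{ good}\}\frac{p_aL}{I_a}+(1-p_a)\,b\log L-o(\log L). \tag{12}$$

If $J(\nu_a,\Gamma_i)>0$, letting $b$ increase shows that (12) also holds with $b=1/J(\nu_a,\Gamma_i)$.

**Step 5: Summing over the arms.** Suppose first that $\Gamma_i>\Gamma_{i+1}$. By (10), $p_j\to1$ for $j\le i$. Since $|S|\le i$, we have $p_a\to0$ for $a>i$. Sum (3) over $j\le i$ and (12) over $a>i$, and use (9):

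$$\mathbb E\tau\ge T_iL+C_i\log L-o(\log L).$$

For almost every instance, along $(\delta_k)$, we may use (4) in place of (3). This adds $B_i\log L$.

Suppose next that $\Gamma_i=\Gamma_{i+1}$. Since $|S|\le i$, we have $\sum_{a\le i+1}(1-p_a)\ge1$. By (10), it follows that $\sum_{a:\Gamma_a=\Gamma_i}(1-p_a)\ge1-o(1)$. These arms have $J(\nu_a,\Gamma_i)=0$, so (12) holds for them with any $b>0$. Using (3) for the other good arms, and then (9), gives

$$\mathbb E\tau\ge T_iL+b\log L-o(\log L).$$

Since $b$ is arbitrary, the lower limit in part (b) is $\infty=C_i$. ∎

### B.6 Proof of the Upper Bounds in Theorems 4 and 5

The bounds for $\tau_{\rm stop}=\sum_aN(a)$ follow from Theorem 2. For $\tau_{\mathcal G,i}$ we treat both indices together.

In the *mean case*, the instance is any $P\in\mathcal P(\boldsymbol\mu)$ and arm $a$ has score $s_a=\mu_a$. All estimates in this case are uniform in $P$. In the *growth case*, the instance is stationary and $s_a=\Gamma_a$. We take $\sigma_a$ and $\gamma_a$ from the minimax and stationary cases of Appendix B.3, respectively.

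**Lemma 5 (Behavior of the Indices).** For a good arm $j$ and an arm $a$ with $s_a<s_j$, let $n_{a,j}=\inf\{n\ge1:U_a(n)<s_j\}$.

(a) For every good arm $j$, $\mathbb P(\exists n:U_j(n)<s_j)\le1/(L\log L)$.

(b) $\mathbb P(n_{a,j}\ge M)=o(1/L)$, and

$$\mathbb En_{a,j}\le\begin{cases}\log L/d(\mu_a,\mu_j)+O(\log\log L)&\text{in the mean case,}\\(1+o(1))\log L/J(\nu_a,\Gamma_j)&\text{in the growth case.}\end{cases}$$

*Proof.* (a) Let $z\ge0$ be a fixed function such that $z(X_{j,k})$ has conditional mean $1$. By (F1) and (F2), with probability at least $1-1/(L\log L)$,

$$\max_{v\in[0,1]}\sum_{k\le n}\log\bigl(1-v+vz(X_{j,k})\bigr)\le\beta_n\quad\text{for all }n. \tag{13}$$

In the mean case, take $z(x)=(1-x)/(1-\mu_j)$ and write $\hat\mu=\hat\mu_{j,n}$. If $\hat\mu\ge\mu_j$, then $U_j(n)\ge\mu_j$. Otherwise put $v=1-\hat\mu/\mu_j$. The weighted AM–GM inequality, with $0^0=1$, gives

$$1-v+vz(x)=x\frac{\hat\mu}{\mu_j}+(1-x)\frac{1-\hat\mu}{1-\mu_j}\ge\Bigl(\frac{\hat\mu}{\mu_j}\Bigr)^x\Bigl(\frac{1-\hat\mu}{1-\mu_j}\Bigr)^{1-x}.$$

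So (13) implies $n\,d(\hat\mu,\mu_j)\le\beta_n$, and again $U_j(n)\ge\mu_j$.

In the growth case, fix $c\in(0,\Gamma_j)$. By the approximation in the proof of Lemma 2(a), some $\lambda\in(0,1/\xi)$ has $c'=\mathbb E_{\nu_j}f_\lambda\ge c$. Since $\nu_j\ne\Delta_1$, we have $c'<f_\lambda(1)$. Take

$$z(x)=\frac{f_\lambda(1)-f_\lambda(x)}{f_\lambda(1)-c'} .$$

This function is continuous and nonnegative, vanishes at $1$, and has mean $1$ under $\nu_j$. On the event (13), Lemma 1 applied to $\hat\nu_{j,n}$ gives a law $\rho$ with $n\,\mathrm{KL}(\hat\nu_{j,n},\rho)\le\beta_n$ and $\mathbb E_\rho z\le1$. The latter inequality means $\mathbb E_\rho f_\lambda\ge c'$, so $U_j(n)\ge c$.

Thus $\mathbb P(\exists n:U_j(n)<c)\le1/(L\log L)$. Letting $c\uparrow\Gamma_j$ proves (a).

(b) In the mean case, put $\ell=\ell_{\mu_a,\mu_j}$. We have $\ell(x)=d(x,\mu_j)-d(x,\mu_a)\le d(x,\mu_j)$, and $\ell<0$ on $[\mu_j,1]$. Hence $\sum_{k\le n}\ell(X_{a,k})=n\,\ell(\hat\mu_{a,n})>\beta_n$ implies $U_a(n)<\mu_j$.

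So $n_{a,j}$ is at most the crossing time of Lemma 3 for these increments, with $h=\log(2L\log L)$ and $\kappa=1/2$. Both claims follow from that lemma and $M/\log L\to\infty$.

In the growth case, put $J=J(\nu_a,\Gamma_j)\in(0,\infty)$ and fix $\varepsilon\in(0,J)$. By Lemma 2(a), there is an $\eta>0$ such that $J(\tilde\nu,\Gamma_j)>J-\varepsilon$ whenever the distribution functions of $\tilde\nu$ and $\nu_a$ are within $\eta$ in supremum norm.

There is an integer $n_0=(1+o(1))\log L/(J-\varepsilon)$ such that $n(J-\varepsilon)\ge\beta_n$ for all $n\ge n_0$. Also, $nJ(\hat\nu_{a,n},\Gamma_j)>\beta_n$ implies $U_a(n)<\Gamma_j$. By (F3),

$$\mathbb P(n_{a,j}>n)\le2e^{-2n\eta^2}\quad\text{for }n\ge n_0 .$$

This gives $\mathbb P(n_{a,j}\ge M)=o(1/L)$ and $\mathbb En_{a,j}\le n_0+O(1)$. Let $\varepsilon\downarrow0$. ∎

We now bound $\tau=\tau_{\mathcal G,i}$.

**Step 1: A likely event.** Let $\Omega_0$ be the event that all of the following hold:

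- no label is wrong;
- $U_j(n)\ge s_j$ for all $n$ and all $j\le i$;
- $n_{a,j}<M$ for all $j\le i$ and all $a$ with $s_a<s_j$.

By Theorem 3 and Lemma 5, $\mathbb P(\Omega_0^c)=o(1/L)$. On $\Omega_0$, for $j\le i$ and $s_a<s_j$,

$$\text{arm $a$ is pulled at most $n_{a,j}$ times before arm $j$ is labeled.} \tag{14}$$

Indeed, once $a$ has $n_{a,j}<M$ pulls, step 1 of the algorithm does not select it. Its index is below $s_j$, so step 2 prefers $j$ to it.

On $\Omega_0$, some $j\le i$ is unlabeled at the start of each round up to and including $\tau$. Since $n_{a,j}\le n_{a,i}$ when $s_a<s_i$, it follows that

$$N_\tau(a)\le n_{a,i}<M\quad\text{on }\Omega_0,\text{ whenever }s_a<s_i. \tag{15}$$

**Step 2: No tie at rank $i$.** Suppose $s_i>s_{i+1}$. Put $n_1=\lceil c_1\log(4K/\delta)\rceil$, with $c_1$ from Lemma 3 for $\sigma_a$. By (8) and Lemma 3(a),

$$\mathbb E[N_\tau(a)\mathbf 1_{\Omega_0^c}]\le n_1\mathbb P(\Omega_0^c)+\sum_{n\ge n_1}\mathbb P(\sigma_a>n)=o(1).$$

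Together with (15), this gives

$$\mathbb E\tau\le\sum_{j\le i}\mathbb EN(j)+\sum_{a>i}\mathbb En_{a,i}+o(1).$$

Theorem 2 bounds the first sum by $T_iL+B_i\log L+O(1)$. Lemma 5(b) bounds the second by $C_i\log L$, with remainder $O(\log\log L)$ in the mean case and $o(\log L)$ in the growth case.

**Step 3: A tie at rank $i$.** Let $D=\{a:N_\tau(a)\ge M\}$. We claim that

$$\sum_{a\in D}\frac1{\gamma_a}\le T_i\quad\text{on }\Omega_0. \tag{16}$$

By (15), every arm of $D$ has score at least $s_i$. If all have score above $s_i$, then $D\subseteq\{1,\dots,i\}$ and (16) holds.

Otherwise $D$ contains an arm of score $s_i$. By (14), every arm of larger score has then been labeled good by time $\tau$.

Every arm of $D$ has also been labeled good by time $\tau$. To see this, note that an arm reaching $M$ pulls is pulled without interruption until it is labeled, and that the arm pulled in round $\tau$ is labeled in that round.

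Exactly $i$ arms are labeled good at time $\tau$. So $D$, together with all arms of score above $s_i$, has at most $i$ elements. Arms of score $s_i$ have $\gamma_a=\gamma_i$, which proves (16).

By (8), $\tau\le KM+\sum_a(\sigma_a-M)^+\mathbf 1\{a\in D\}$. The event $\{a\in D\}$ says that the $M$-th pull of $a$ occurs by time $\tau$, so it belongs to $\mathcal H_{a,M}$. Lemma 3(c) and (16) now give

$$\mathbb E\tau\le\log\frac{4K}\delta\;\mathbb E\Bigl[\sum_{a\in D}\frac1{\gamma_a}\Bigr]+O(M)\le\log\frac{4K}\delta\,\bigl(T_i+o(1/L)\bigr)+O(M)=T_iL+O(M).\qquad∎$$

### B.7 Proofs of the Corollaries

*Proof of Corollary 1.* Almost every $\boldsymbol\mu$ has distinct coordinates and satisfies (4). Sum the lower bounds (4) for $j\le i$, with $p_j$ in place of $q_j$, and (12) for $a>i$, with $b=1/d(\mu_a,\mu_i)$. By (9), these bounds add up to at least

$$T_iL+\bigl(\tfrac12T_i+C_i\bigr)\log L+L\sum_{j\le i}(1-p_j)\Bigl(\frac1c-\frac1{I_j}\Bigr)-o(\log L).$$

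The assumed upper bound forces each individual lower bound to be tight up to $o(\log L)$. It also forces $(1-p_j)L=o(\log L)$ for $j\le i$. Since $\sum_{a>i}p_a\le\sum_{j\le i}(1-p_j)$, we have $p_aL=o(\log L)$ for $a>i$. Tightness of (12) is then the stated formula. ∎

*Proof of Corollary 2.* Give arm $2$ the law $(1-s)\mathrm{Ber}(\mu_2)+s\Delta_{\mu_2}$, and make every other arm Bernoulli. As $s$ runs from $0$ to $1$, the growth rate of arm $2$ moves continuously from $d(\mu_2,\xi)$ to $\log(\mu_2/\xi)$. For some $s$ it therefore equals $d(\mu_1,\xi)$.

This instance lies in $\mathcal P(\boldsymbol\mu)$, has the same $T_1$ as the Bernoulli instance, and has $C_1=\infty$. Theorem 5(b) gives the result. ∎
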